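# Active Learning with Noisy Labels: An Optimal Core-Set Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Core-set methods for active learning rest on a theorem of Sener and Savarese, which bounds the loss of an interpolating model on a pool by the covering radius of the labelled points. The theorem is known to fail when labels are random, and its known repair assumes that the noise at the labelled points is absent or costs nothing.

We keep the original hypotheses and determine the best guarantee they allow. It is the worst-case value $V(b)$ of a class-wise fractional median problem. We give an algorithm which uses $b$ labels and has core-set loss $O(V(b)+L\log(1/\gamma)/b)$ with probability $1-\gamma$, where $L$ bounds the loss. On every pool of at least $88b^2$ points, no selection rule does better by more than an absolute constant. This holds for all metrics, Lipschitz constants and numbers of classes. We also show that smoothness of the labels is worth at most a squared logarithm, and that a single batch of queries cannot always be optimal.

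## 1 Introduction

Large networks can fit almost any labelled set, so a small training error says little about the points left unlabelled. When labels are expensive, one would like to choose them so that every well-behaved model which fits them also does well on the whole pool.

Sener & Savarese (2018) formalized this goal through the *core-set loss*, the difference between the average loss on a pool of $n$ points and on its labelled subset. They consider $C$ classes, a $\lambda^l$-Lipschitz loss bounded by $L$, $\lambda^\eta$-Lipschitz class probabilities, and zero training error. Their Theorem 1 states that a subset with covering radius $\delta$ has, with probability $1-\gamma$, core-set loss at most

$$\delta(\lambda^l+\lambda^\eta LC)+\sqrt{L^2\log(1/\gamma)/(2n)}.\tag{1}$$

The proof needs the loss at a labelled point to vanish for every label that *could* have been drawn there. Equilbey (2026) made this requirement explicit and showed that (1) can fail without it. This leaves a basic question: *"how small can the core-set loss be made with $b$ labels, if the model fits only the labels it has seen?"*

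We answer this question up to absolute constants on every sufficiently large pool. Each class has to be covered by labelled points of that class, and a query finds a class only with its local probability. These two facts lead to a linear program whose value bounds every selection rule from below, even one that knows the class probabilities. Our main result is that the worst-case value of this program can be attained without knowing them.

## 2 Related Work

We group earlier work by topic. Our main theorem differs from it in three ways: *i)* it allows label noise at the queried points and covers the model trained on them, *ii)* it has a matching lower bound pool by pool, and *iii)* its constants depend on no parameter of the problem.

**Core-Set Selection** The closest work is Equilbey (2026). When labels are deterministic at the labelled points, he bounds the pool loss by a weighted training loss, plus $(\lambda^l+L\lambda^\eta)$ times the mean distance to the labelled set, plus the last term of (1). Bodine and Hochbaum also replace the radius in (1) by the mean distance (see Chilamkur & Hochbaum, 2026). Mahmood et al. (2022) give a Wasserstein bound for losses that are jointly Lipschitz in input and label, with an additive term for the labels. Axiotis et al. (2024) and Cohen-Addad et al. (2026) use sensitivity sampling to approximate the loss of a model fixed before the sample is drawn.

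**Active Learning** Kontorovich et al. (2016) and Yehuda et al. (2022) analyze covering strategies for nearest-neighbor classifiers. Our bounds hold for all Lipschitz interpolators at once. Our objective is a class-wise version of the metric missing mass, integrated over scales. That mass was studied for passive samples by Berend & Kontorovich (2012) and by Maurer (2022), who relates it to losses vanishing on the sample. Bubeck et al. (2013) reduce a discrete missing mass adaptively.

**Optimization Tools** We borrow several standard ideas. Bounding an adaptive policy by a linear program in its query probabilities is common in stochastic probing (Guha & Munagala, 2008). Choosing each action through a one-step game between loss and progress follows the information-ratio method (Russo & Van Roy, 2016; Lattimore & Szepesvári, 2020). We also use the filtering argument of Lin & Vitter (1992) and the Lipschitz envelopes of McShane (1934). The main new step is Lemma 3.

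## 3 Problem Definition

We fix a pool $\mathbf x_1,\dots,\mathbf x_n$ with a metric $\Delta$, a number of classes $C\ge2$, and parameters $L,\lambda^l>0$ and $\lambda^\eta\ge0$. We write

$$d_{ij}=\lambda^l\Delta(\mathbf x_i,\mathbf x_j),\qquad\beta=\lambda^\eta/\lambda^l.$$

The labels are independent, with $P(y_i=c)=\eta_c(i)$. This is the i.i.d. model of Sener & Savarese conditioned on the inputs. The unknown $\eta$ belongs to

$$\mathcal H=\Big\{\eta\ge0:\ \sum_c\eta_c(i)=1,\quad|\eta_c(i)-\eta_c(j)|\le\beta d_{ij}\ \text{ for all }i,j\in[n],\ c\in[C]\Big\}.$$

A *selection rule* with budget $1\le b\le n$ queries $b$ distinct points one after another, producing a set $\mathbf s$. Each choice may depend on the pool, the labels seen so far and private randomness. The rule never reads an unqueried label. Hence, given its history, the unqueried labels remain independent with their original distributions.

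A trained model enters only through its loss $l(\mathbf x,c)$. We call a loss *regular* if it takes values in $[0,L]$ and is $\lambda^l$-Lipschitz in $\mathbf x$ for each $c$. We write $l_i=l(\mathbf x_i,y_i)$ and study

$$\mathcal E(\mathbf s)=\sup\Big\{\Big|\frac1n\sum_{i\in[n]}l_i-\frac1{|\mathbf s|}\sum_{j\in\mathbf s}l_j\Big|:\ l\text{ regular},\ l_j=0\text{ for all }j\in\mathbf s\Big\}.$$

This is the largest core-set loss permitted by the hypotheses of (1).

## 4 Method

### 4.1 Active Learning as a Class-Wise Cover

For a labelled set $\mathbf s$, define the truncated distance from point $i$ to class $c$ as

$$D_c(i)=\min\Big\{L,\ \min_{j\in\mathbf s:\,y_j=c}d_{ij}\Big\},$$

where an empty minimum is $+\infty$.

**Lemma 1.** *We have $\mathcal E(\mathbf s)=\frac1n\sum_iD_{y_i}(i)$. Moreover, a regular loss with $l_j\le\varepsilon$ for all $j\in\mathbf s$ has core-set loss at most $\mathcal E(\mathbf s)+\varepsilon$.*

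Selection is therefore a median problem in which the class of a center is revealed only after it is paid for. A point $j$ queried with probability $q_j$ becomes a center for class $c$ with probability $q_j\eta_c(j)$. This motivates the relaxation

$$F(\eta,q)=\frac1n\sum_{i,c}\eta_c(i)\int_0^L\Big(1-\sum_{j:\,d_{ij}\le\rho}q_j\eta_c(j)\Big)_+d\rho,$$

$$V(b)=\max_{\eta\in\mathcal H}\ \min_{q\ge0,\ \sum_jq_j\le b}F(\eta,q).\tag{2}$$

The extrema are attained by compactness, and the inner problem is a linear program. The value $V(b)$ depends only on the unlabelled pool and the parameters.

### 4.2 Core-Sets for Lipschitz Losses

Our main result states that (2) governs the core-set loss. The proofs for this section are in the appendix.

**Theorem 1.** *There is an absolute constant $K$ such that the following hold for every pool, all $C,L,\lambda^l,\lambda^\eta,b$, and every $\gamma\in(0,1/4]$.*

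*(a) For every $\eta\in\mathcal H$, the $b$ queries of Algorithm 1 satisfy $E[\mathcal E(\mathbf s)]\le KV(b)$. With probability at least $1-\gamma$,*

$$\mathcal E(\mathbf s)\le K\,V(b)+\frac{16L\log(1/\gamma)}b.$$

*(b) For every selection rule with budget $b$, some $\eta\in\mathcal H$ gives $E[\mathcal E(\mathbf s)]\ge V(b)-Lb/n$. Also, for some $\eta\in\mathcal H$, with probability greater than $\gamma$,*

$$\mathcal E(\mathbf s)\ge\frac B{44}-\frac{Lb}n,\qquad\text{where }B=V(b)+L\min\Big\{1,\frac{\log(1/\gamma)}b\Big\}.$$

Since $\mathcal E(\mathbf s)\le L$, the best guarantee at confidence $1-\gamma$ lies between $B/88$ and $KB$ whenever $n\ge88Lb/B$. As $B\ge L/b$, the condition $n\ge88b^2$ always suffices. In this range, no guarantee derived from the hypotheses of (1) can improve on part (a) by more than an absolute constant.

We next express $V(b)$ through familiar geometry. For $Z\subseteq[n]$, let

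$$\Phi(Z)=\frac1n\sum_i\min\Big\{L,\min_{j\in Z}d_{ij}\Big\},\qquad\Phi_k=\min_{|Z|\le k}\Phi(Z).$$

Thus $\Phi_k$ is a truncated $k$-median cost with $\Phi_0=L$, and $\Phi(Z)\le\lambda^l\delta$ for any $\delta$-cover $Z$.

**Theorem 2.** *For every $\lambda^\eta\ge0$ and all integers $0=k_0<k_1<\dots<k_J$,*

$$V(b)\le4\Phi_{k_J}+\frac{4C}b\Big(\sum_{u=1}^J\sqrt{k_u\Phi_{k_{u-1}}}\Big)^2.\tag{3}$$

*If $b\ge C$ and $\Psi(b)=\frac Cb\max_{0\le k\le b/C}\max\{k,1\}\Phi_k$, then*

$$\frac{\Psi(b)}{16}\le V(b)\le16\Big(1+\log_2\frac bC\Big)^2\Psi(b).\tag{4}$$

Neither side of (4) involves $\lambda^\eta$, so label smoothness changes $V(b)$ by at most a squared logarithm. The upper bounds even cover arbitrary fixed labels on distinct points, since every labelling belongs to $\mathcal H$ once $\lambda^\eta$ is large enough.

The logarithms disappear under polynomial decay. Suppose $\Phi_k\le\Lambda k^{-1/p}$ for all $k\ge1$, with $p>1$. For example, any pool in $[0,1]^p$ satisfies this with $\Lambda=O_p(\lambda^l)$. Taking the $k_u$ to be the powers of two up to $b/C$ makes the sum in (3) geometric. For $b\ge C$, Theorem 1 then gives

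$$\mathcal E(\mathbf s)=O_p\Big(\Lambda\Big(\frac Cb\Big)^{1/p}+\frac{L\,(C+\log(1/\gamma))}b\Big).\tag{5}$$

The term $\lambda^\eta LC\delta$ of (1) is gone. If $\Phi_k\asymp\Lambda k^{-1/p}$ for $1\le k\le b/C$, then (4) shows that the factor $C^{1/p}$ is necessary on large pools, even for $\lambda^\eta=0$.

### 4.3 Core-Sets for Soft-Max Networks

Theorem 1 covers all regular losses. The CNN loss of Sener & Savarese is $\|f(\mathbf x)-e_c\|_2$, where $f$ is the soft-max output and $e_c$ is the $c$-th basis vector. It is regular with $L=\sqrt2$, and by the triangle inequality it also satisfies

$$l(\mathbf x,c)+l(\mathbf x,c')\ge L\quad\text{for }c\ne c'.\tag{6}$$

For such losses, a hold-out argument gives a guarantee for any selected set. Let $\hat\imath$ denote a point of $\mathbf s$ nearest to $i$.

**Theorem 3.** *Fix arbitrary labels and any nonempty set $\mathbf s$. Label $m$ further points $\mathbf s'$, drawn uniformly from the pool with replacement. With probability at least $1-\gamma$, every regular loss satisfying (6) obeys*

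$$\frac1n\sum_il_i\le\Phi(\mathbf s)+\frac{2L\log(1/\gamma)}m+\frac1n\sum_il_{\hat\imath}+\frac2m\sum_{i\in\mathbf s'}(l_i+l_{\hat\imath}).$$

The last two terms are training losses. When they vanish, the core-set loss is at most $\Phi(\mathbf s)+2L\log(1/\gamma)/m$. Compared with the bound of Equilbey (2026), the $m$ random labels remove both the $\lambda^\eta$ term and the assumption of deterministic labels.

### 4.4 Solving the Selection Problem

Consider the moment before the $t$-th query. Let $U$ be the set of unlabelled points and $\nu_c(i)=D_c(i)/n$. By Lemma 1, the conditional mean of the current $\mathcal E(\mathbf s)$ is $R(\eta)$, where

$$R(\theta)=\sum_c\sum_{i\in U}\nu_c(i)\theta_c(i).$$

Querying $j$ and observing class $c$ lowers $R(\eta)$ by at least

$$G_c(j)=\frac1n\sum_{i\in U}\eta_c(i)\,(D_c(i)-d_{ij})_+.$$

We want a query distribution whose expected gain is large for every $\eta$ with large $R(\eta)$. The expected gain is not convex in $\eta$, so we use a convex relaxation.

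For each class, connect $i,j\in U$ when $12d_{ij}\le\min\{D_c(i),D_c(j)\}$, and write $i\sim_cj$. This relation is symmetric and reflexive. Let $N^k_c(j)$ be the set of points within $k$ steps of $j$, and let

$$M^k_c[f](j)=\sum_{i\in N_c^k(j)}\nu_c(i)f(i).$$

Put $\kappa=16L/t$. Let $\mathcal P_t$ be the set of tuples $(\theta,\sigma,\pi,g)$ with $\theta\in\mathcal H$ and $\sigma_c,\pi_c,g_c:U\to[0,\infty)$ that satisfy the following constraints for every class and every $j\in U$. The class index is omitted.

$$\sigma(j)\le\theta(j),\qquad\kappa\,(\theta(j)-\sigma(j))\le g(j)\le\kappa,\tag{P1}$$

$$M^1[\sigma](j)\le\kappa,\qquad\sum_{i\in N^2(j)}\pi(i)\le1,\tag{P2}$$

$$\nu(i)\,(\sigma(i)-\beta d_{ij})_+^2\le\pi(i)\,g(j)\quad\text{for all }i\sim j,\tag{P3}$$

$$M^1[1](j)\,\big(\sigma(j)-\beta D(j)/12\big)_+^2\le g(j).\tag{P4}$$

Informally, $\theta$ is a candidate for $\eta$, and $\sigma$ is its part in neighborhoods that carry little loss. The variable $\pi(i)$ is the share of point $i$ in the loss of its neighborhood, and $g$ is the gain truncated at $\kappa$. The set $\mathcal P_t$ is compact. It is also convex, since (P3) bounds a convex function by the concave function $\sqrt{\pi(i)g(j)}$.

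> **Algorithm 1: Class-Wise Cover**
>
> **Input:** the pool and $C,L,\lambda^l,\lambda^\eta$.
>
> **For** $t=1,\dots,b$:
> 1. Form $\mathcal P_t$ from the labels seen so far.
> 2. Find a distribution $\omega$ on $U$ that minimizes
> $$\max_{(\theta,\sigma,\pi,g)\in\mathcal P_t}\Big[R(\theta)-\frac t8\sum_{j\in U}\omega_j\sum_cg_c(j)\Big].\tag{7}$$
> 3. Query a point drawn from $\omega$.

Two lemmas explain why this works. The first shows that the relaxation contains the true instance. The second shows that it contains nothing much harder than the instances in (2).

**Lemma 2.** *For every $\eta\in\mathcal H$, there is $(\eta,\sigma,\pi,g)\in\mathcal P_t$ with $g_c(j)\le\eta_c(j)\min\{\kappa,2G_c(j)\}$ for all $c$ and $j\in U$.*

**Lemma 3.** *Let $K_1=299520$ and $t\le b$. Every $(\theta,\sigma,\pi,g)\in\mathcal P_t$ satisfies*

$$R(\theta)\le\frac{K_1\,b\,V(b)}t+\frac t8\max_{j\in U}\sum_cg_c(j).$$

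### 4.5 Implementation Details

The set $\mathcal P_t$ is described by $O(Cn^2)$ linear and second-order cone constraints, so (7) is a convex problem of polynomial size. Solving it to additive accuracy $L/t$ adds at most $4L/b$ to Theorem 1(a).

The queries do not depend on $b$, $\gamma$ or $V(b)$, so one run serves all budgets. The algorithm may also start from an initial labelled set produced by any selection rule, with the same guarantee. The metric stays fixed, and no network is trained between queries. The proof gives $K=4K_1<1.2\cdot10^6$, which we have not tried to optimize.

## 5 Results on a Synthetic Pool

We report no experiments. Instead, we analyze one pool on which both sides of (4) are attained and adaptivity is necessary.

Let $C=2$, $L=\lambda^l=1$ and $b=2^H$, with $H\ge2$ even. For each level $\ell=1,\dots,H$, take $2^\ell$ sites, each holding a fraction $4^{-\ell}$ of the pool. One more site holds the remainder. Distinct sites are at distance 1, and $n$ is a large multiple of $4^H$. Selecting the extra site and the first $\ell$ levels takes $2^{\ell+1}-1$ centers and leaves mass at most $2^{-\ell}$ uncovered. Hence $\Phi_k\le4/(k+1)$ and $2/b\le\Psi(b)\le8/b$.

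**Constant class probabilities.** Let $\lambda^\eta=0$. For each class, of probability $\alpha>0$, put $q$-mass $1/\alpha$ on each of $k=\lfloor\alpha b/2\rfloor$ optimal centers. This uses at most half the budget, and the class contributes at most $\alpha\Phi_k\le8/b$ to $F$. Thus $V(b)\le16/b$, and Algorithm 1 has expected core-set loss $O(1/b)$.

**One batch.** Let $Q_\ell$ be the total $q$-mass on level $\ell$. For $\ell\le H/2$, put $\alpha_\ell=2^\ell H/(4b)\le1$. If class 2 has probability $\alpha_\ell$ on level $\ell$, that level contributes to $F$ at least

$$4^{-\ell}\alpha_\ell\,(2^\ell-\alpha_\ell Q_\ell)=\frac H{4b}-\frac{H^2Q_\ell}{16b^2}.\tag{8}$$

For a rule that chooses all its queries before seeing a label, the query probabilities $q$ do not depend on $\eta$. Some level $\ell\le H/2$ has $Q_\ell\le2b/H$. Taking $\eta_2\equiv\alpha_\ell$, inequality (11) in the appendix gives expected core-set loss at least $H/(8b)-b/n$. Every one-batch rule therefore loses a factor $\Omega(\log b)$, even for $\lambda^\eta=0$.

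**Varying class probabilities.** If $\lambda^\eta=1$, we can use $\alpha_\ell$ on all levels $\ell\le H/2$ at once. Summing (8) gives $V(b)\ge H^2/(16b)$. So the squared logarithm in (4) is necessary, and the median costs alone do not determine the optimal loss.

## 6 Conclusion

We determined, up to absolute constants, the optimal core-set loss under the hypotheses of Sener & Savarese on every sufficiently large pool. The right quantity is a class-wise fractional median cost, and a sequence of convex programs attains it.

The upper bound holds for all $b\le n$. The lower bound loses $Lb/n$, so optimality remains open when a large part of the pool is labelled. The lower bound also concerns the full class of regular losses. Additional structure can help, as in Theorem 3.

## References

- K. Axiotis, V. Cohen-Addad, M. Henzinger, S. Jerome, V. Mirrokni, D. Saulpic, D. Woodruff, M. Wunder. Data-efficient learning via clustering-based sensitivity sampling: foundation models and beyond. arXiv:2402.17327, 2024.
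- D. Berend, A. Kontorovich. The missing mass problem. *Statistics & Probability Letters*, 2012.
- S. Bubeck, D. Ernst, A. Garivier. Optimal discovery with probabilistic expert advice. *JMLR*, 2013.
- S. Chilamkur, D. S. Hochbaum. Diversity-based active learning: an evaluation of metric spaces for active learning selection. arXiv:2608.23461, 2026.
- V. Cohen-Addad, S. Kunapuli, V. Mirrokni, M. Nikdan, D. P. Woodruff, S. Zhou. Active learning with low-rank structure for data selection. arXiv:2606.16045, 2026.
- F. Equilbey. Does coverage explain core-set active learning? Mean, max, and the choice of distance. arXiv:2611.30450, 2026.
- S. Guha, K. Munagala. Adaptive uncertainty resolution in Bayesian combinatorial optimization problems. arXiv:0812.1012, 2008.
- A. Kontorovich, S. Sabato, R. Urner. Active nearest-neighbor learning in metric spaces. arXiv:1605.06792, 2016.
- T. Lattimore, C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.
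- J.-H. Lin, J. S. Vitter. Approximation algorithms for geometric median problems. *Information Processing Letters*, 1992.
- R. Mahmood, S. Fidler, M. T. Law. Low-budget active learning via Wasserstein distance: an integer programming approach. *ICLR*, 2022.
- A. Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.
- E. J. McShane. Extension of range of functions. *Bulletin of the AMS*, 1934.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- O. Sener, S. Savarese. Active learning for convolutional neural networks: a core-set approach. *ICLR*, 2018.
- O. Yehuda, A. Dekel, G. Hacohen, D. Weinshall. Active learning through a covering lens. arXiv:2205.11320, 2022.

## A Proof for Lemma 1

If $l$ is regular and $l_j\le\varepsilon$ on $\mathbf s$, then $l(\mathbf x_i,c)\le\varepsilon+D_c(i)$. So both averages in the core-set loss lie in $[0,\ \varepsilon+\frac1n\sum_iD_{y_i}(i)]$. For $\varepsilon=0$, the resulting bound is attained by the regular loss

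$$l(\mathbf x,c)=\min\Big\{L,\ \lambda^l\min_{j\in\mathbf s:\,y_j=c}\Delta(\mathbf x,\mathbf x_j)\Big\}.\qquad\square$$

## B Proof for Lemma 2

Fix a class and omit its index. Since $|D(i)-D(j)|\le d_{ij}$, two facts hold for $i,j\in U$.

- **(N1)** If $13d_{ij}\le D(i)$, then $D(j)\ge12d_{ij}$, and so $i\sim j$.
- **(N2)** If $i\in N^5(j)$, then $d_{ij}\le D(i)/2$. Indeed, each step of a path from $i$ has length at most $1/12$ of the current $D$ and multiplies $D$ by at most $13/12$. Hence $d_{ij}\le((13/12)^5-1)D(i)\le D(i)/2$.

Let $X^k=M^k[\eta]$, and call $i$ *light* if $X^4(i)\le\kappa$. Define

$$\sigma(i)=\eta(i)\mathbf 1[i\text{ light}],\qquad\pi(i)=\frac{\nu(i)\eta(i)}{X^4(i)},\qquad g(j)=\eta(j)\min\{\kappa,X^5(j)\},$$

with $\pi(i)=0$ if its numerator vanishes. By (N2), $X^5(j)\le2G(j)$, which gives the claimed bound on $g$. It remains to check the constraints.

**(P1).** Clearly $g\le\kappa$. If $j$ is light, then $\sigma(j)=\eta(j)$. Otherwise $X^5(j)>\kappa$, so $g(j)=\kappa\eta(j)$.

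**(P2).** If $N^1(j)$ contains a light point $i$, then $M^1[\sigma](j)\le X^4(i)\le\kappa$. Otherwise $M^1[\sigma](j)=0$. Next, each $i\in N^2(j)$ has $N^2(j)\subseteq N^4(i)$, so $X^4(i)\ge X^2(j)$. The values $\pi(i)$ on $N^2(j)$ therefore sum to at most 1.

**(P3).** We may assume that $i$ is light and $\nu(i)\eta(i)>0$. For $i\sim j$ we have $X^4(i)\le\min\{\kappa,X^5(j)\}$. Thus

$$\nu(i)(\eta(i)-\beta d_{ij})_+^2\le\nu(i)\eta(i)\eta(j)=\pi(i)X^4(i)\eta(j)\le\pi(i)g(j).$$

**(P4).** We may assume that $j$ is light. Every $i\sim j$ has $\eta(i)\ge(\eta(j)-\beta D(j)/12)_+$. So the left side of (P4) is at most $\eta(j)X^1(j)\le g(j)$. $\square$

## C Proof for Lemma 3

We first record a dual form of (2). For nonnegative arrays $\sigma,\zeta$ and radii $r_c(i)\in[0,L]$, define

$$S(\sigma,r)=\frac1n\sum_{i,c}\sigma_c(i)r_c(i),\qquad T(\zeta,\sigma,r)=\max_{j\in[n]}\frac1n\sum_{i,c}\zeta_c(j)\sigma_c(i)(r_c(i)-d_{ij})_+.$$

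**Lemma 4.**

*(i) $V(b)=\max_{\eta\in\mathcal H,\,r}\,[S(\eta,r)-b\,T(\eta,\eta,r)]$.*

*(ii) Suppose $0\le\sigma\le\zeta$, $\sum_c\zeta_c\le1$, and each $\zeta_c$ is $\beta$-Lipschitz for $d$. Then $V(b)\ge\frac13S(\sigma,r)-b\,T(\zeta,\sigma,r)$.*

*(iii) $V(2b)\ge V(b)/18$.*

*Proof.* The expression inside the positive part in $F$ is non-increasing in $\rho$. Hence

$$\int_0^L\Big(1-\sum_{j:\,d_{ij}\le\rho}q_j\eta_c(j)\Big)_+d\rho=\max_{0\le r\le L}\Big[r-\sum_jq_j\eta_c(j)(r-d_{ij})_+\Big].\tag{9}$$

The bracket is concave in $r$ and affine in $q$. Exchanging $\min_q$ and $\max_r$ by the minimax theorem gives (i).

For (ii), let $\mathcal C$ consist of the $\lfloor C/2\rfloor\ge C/3$ classes that contribute most to $S(\sigma,r)$. Put $\eta_c=\zeta_c$ for $c\in\mathcal C$. Give each other class the probability $(1-\sum_{c\in\mathcal C}\zeta_c)/\lceil C/2\rceil$, which is again $\beta$-Lipschitz. Then $\eta\in\mathcal H$.

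In $F(\eta,q)$, discard the classes outside $\mathcal C$ and lower the outer weights $\eta_c(i)$ to $\sigma_c(i)$. Then bound (9) from below by its value at $r_c(i)$. For every feasible $q$, this gives $F(\eta,q)\ge\frac13S(\sigma,r)-bT(\zeta,\sigma,r)$.

For (iii), take a maximizer $(\eta,r)$ in (i), with values $S$ and $T$. Applying (ii) with $\sigma=\zeta=\eta/6$ gives $V(2b)\ge S/18-2bT/36=V(b)/18$. $\square$

We now prove Lemma 3. Let $\tau=\max_{j\in U}\sum_cg_c(j)$. By (P1) and $\nu\le L/n$,

$$R(\theta)-R(\sigma)\le L\tau/\kappa=t\tau/16.\tag{10}$$

We bound $R(\sigma)$ by constructing arrays for Lemma 4(ii). In Steps 1–3 the class is fixed and its index omitted.

**Step 1: discard at most half of the loss.** Let

$$I=\big\{i\in U:\ \nu(i)\sigma(i)>\tfrac12\pi(i)M^2[\sigma](i)\big\}.$$

By symmetry of the neighborhoods and (P2),

$$\sum_{i\in U\setminus I}\nu(i)\sigma(i)\le\frac12\sum_{z\in U}\nu(z)\sigma(z)\sum_{i\in N^2(z)}\pi(i)\le\frac12\sum_{z\in U}\nu(z)\sigma(z).$$

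**Step 2: control a Lipschitz envelope.** For $j\in U$, let

$$h(j)=\max_{i\in I}(\sigma(i)-6\beta d_{ij})_+,$$

where an empty maximum is zero. Since $\sigma\le\theta$ and $\theta$ is $\beta$-Lipschitz, $h\le\theta$. We claim that

$$h(j)\,M^1[\sigma](j)\le20\,g(j).$$

Assume $h(j)>0$, and let $i\in I$ attain the maximum.

First suppose $i\sim j$. We have $(\sigma(i)-\beta d_{ij})_+^2\ge\sigma(i)(\sigma(i)-2\beta d_{ij})\ge\sigma(i)h(j)$ and $N^1(j)\subseteq N^2(i)$. By (P3) and the definition of $I$,

$$\nu(i)\sigma(i)\,h(j)M^1[\sigma](j)\le\pi(i)g(j)M^2[\sigma](i)\le2\nu(i)\sigma(i)g(j).$$

Dividing by $\nu(i)\sigma(i)>0$ proves the claim in this case.

Now suppose $i\not\sim j$. By (N1) with the roles exchanged, $D(j)<13d_{ij}$. Also $\theta(j)\ge\sigma(i)-\beta d_{ij}\ge5\beta d_{ij}$. Together these give $\beta D(j)/12\le\theta(j)/4$. There are two subcases.

- If $\sigma(j)\le\theta(j)/2$, then (P2) and (P1) give $h(j)M^1[\sigma](j)\le\theta(j)\kappa\le2g(j)$.
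- If $\sigma(j)>\theta(j)/2$, then (P4) gives $g(j)\ge M^1[1](j)\,\theta(j)^2/16$. On $N^1(j)$ we have $\sigma\le\theta\le\frac54\theta(j)$. Hence $h(j)M^1[\sigma](j)\le\frac54\theta(j)^2M^1[1](j)\le20g(j)$.

**Step 3: extend to the whole pool.** For $z\in[n]$, define

$$\zeta(z)=\max_{i\in I}(\sigma(i)-12\beta d_{iz})_+,\qquad r(z)=D(z)/26.$$

Let $\sigma'$ equal $\sigma$ on $I$ and zero elsewhere. Then $\zeta$ is $12\beta$-Lipschitz and $\sigma'\le\zeta\le\theta$.

Let $j=j(z)$ be a point of $U$ nearest to $z$, the same for all classes. Every $i\in U$ has $d_{ij}\le2d_{iz}$. This implies $\zeta(z)\le h(j)$. By (N1), it also implies $i\sim j$ whenever $i\in U$ and $d_{iz}<r(i)$. Therefore

$$\frac{\zeta(z)}n\sum_i\sigma'(i)(r(i)-d_{iz})_+\le\frac{h(j)M^1[\sigma](j)}{26}\le\frac{20}{26}\,g(j).$$

**Step 4: sum over classes.** Steps 1 and 3 give $S(\sigma',r)\ge R(\sigma)/52$ and $T(\zeta,\sigma',r)\le20\tau/26$. Let $a=t/(1920b)\le1/12$. Lemma 4(ii) applies to $a\sigma'$ and $a\zeta$, and yields

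$$V(b)\ge\frac{aR(\sigma)}{156}-\frac{20\,ba^2\tau}{26}=\frac a{156}\Big(R(\sigma)-\frac{t\tau}{16}\Big).$$

Since $156\cdot1920=K_1$, we obtain $R(\sigma)\le K_1bV(b)/t+t\tau/16$. Adding (10) completes the proof. $\square$

## D Proof for Theorem 1

**Upper bound.** Let $R_t$ be the value of $R(\eta)$ before query $t$, and let $R_{b+1}$ be its final value. Write $E_t$ for expectation given the history before query $t$.

The objective in (7) is affine in each player's variables, and both domains are compact and convex. By the minimax theorem and Lemma 3, its optimal value is at most $K_1bV(b)/t$. Substituting the tuple from Lemma 2 gives

$$R_t\le\frac{K_1bV(b)}t+\frac t8\,E_t\min\{\kappa,2G\},$$

where $G=G_{y_j}(j)$ for the queried point $j$. Define

$$Z_t=\frac{tR_t}{8L},\qquad\xi=\frac{tG}{8L}=\frac{2G}\kappa,\qquad W=\frac{K_1bV(b)}{8L}.$$

The inequality becomes $E_t\min\{1,\xi\}\ge4(Z_t-W)/t$. Since $e^{-\xi}\le1-\frac12\min\{1,\xi\}$, it follows that

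$$E_te^{-\xi}\le e^{-2(Z_t-W)/t}.$$

From $R_{t+1}\le R_t-G$ we get $Z_{t+1}\le(1+1/t)Z_t-\xi$. By convexity of the exponential,

$$E_te^{Z_{t+1}}\le\exp\Big(\Big(1-\frac1t\Big)Z_t+\frac{2W}t\Big)\le\Big(1-\frac1t\Big)e^{Z_t}+\frac1te^{2W}.$$

For $t=1$, the right side equals $e^{2W}$ whatever the initial state. By induction, $Ee^{Z_{b+1}}\le e^{2W}$.

Given the final history, Lemma 1 expresses $\mathcal E(\mathbf s)$ as a sum of independent variables in $[0,L/n]$ with total mean $R_{b+1}$. Put $u=(b+1)/(16L)$, so that $uL/n\le1$. Using $e^x\le1+2x$ on $[0,1]$,

$$Ee^{u\mathcal E(\mathbf s)}\le Ee^{2uR_{b+1}}=Ee^{Z_{b+1}}\le e^{2W}.$$

We have $2W/u\le4K_1V(b)$ and $1/u\le16L/b$. Jensen's and Markov's inequalities now give part (a) with $K=4K_1$. An error of $L/t$ in solving (7) replaces $W$ by $W+1/8$, which proves the claim in Section 4.5.

**Lower bound.** Fix a rule and $\eta\in\mathcal H$. Let $q_j=P(j\in\mathbf s)$, so that $\sum_jq_j=b$. The event $j\in\mathbf s$ does not depend on $y_j$. Hence $P(j\in\mathbf s,\,y_j=c)=q_j\eta_c(j)$. For $\rho<L$, a union bound gives

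$$P(D_c(i)\le\rho)\le\sum_{j:\,d_{ij}\le\rho}q_j\eta_c(j).$$

Let $R$ be the final value of $R(\eta)$, and let $\bar R=\frac1n\sum_{i\in[n]}\sum_c\eta_c(i)D_c(i)$. Then $R\ge\bar R-Lb/n$. For any event $A$ of positive probability, $P(\,\cdot\mid A)\le P(\cdot)/P(A)$. Integrating over $\rho$ therefore gives

$$E[\bar R\mid A]\ge F\big(\eta,q/P(A)\big),\qquad E[\mathcal E(\mathbf s)]\ge F(\eta,q)-\frac{Lb}n.\tag{11}$$

Choosing $\eta$ to attain $V(b)$ proves the bound in expectation.

Given the history, $\mathcal E(\mathbf s)$ has mean $R$ and variance at most $LR/n$. By Cantelli's inequality, with conditional probability at least $1/2$,

$$\mathcal E(\mathbf s)\ge R-\sqrt{LR/n}\ge\frac R2-\frac L{2n}\ge\frac{\bar R}2-\frac{Lb}n.\tag{12}$$

We consider two choices of $\eta$.

First let $\eta$ attain $V(2b)$. If the event $A=\{\bar R<V(2b)\}$ had probability at least $1/2$, then (11) would give $E[\bar R\mid A]\ge V(2b)$, a contradiction. By Lemma 4(iii), $\bar R\ge V(b)/18$ with probability greater than $1/2\ge2\gamma$.

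Second, let $Y=L\min\{1,\log(1/\gamma)/b\}$ and $\alpha=Y/(4L)$. Take $\eta_2\equiv\alpha$ and $\eta_1\equiv1-\alpha$. Class 2 is never observed with probability

$$(1-\alpha)^b>e^{-2\alpha b}\ge\sqrt\gamma\ge2\gamma,$$

and in that case $\bar R\ge Y/4$.

By (12), one of the two choices gives $\mathcal E(\mathbf s)\ge\max\{V(b)/36,\,Y/8\}-Lb/n$ with probability greater than $\gamma$. The maximum is at least $(V(b)+Y)/44$. $\square$

## E Proof for Theorem 2

**Upper bound.** Take a maximizer $(\eta,r)$ in Lemma 4(i), with values $S$ and $T$. For each $u$, choose a set of centers attaining $\Phi_{k_u}$. Let $e_u(i)$ be the distance from $i$ to this set, truncated at $L$. Thus $e_0\equiv L$.

Give a pair $(i,c)$ *level* $u$ if $u$ is the first index with $r_c(i)>4e_u(i)$. Pairs with no level contribute at most $4\Phi_{k_J}$ to $S$. A pair of level $u$ has $u\ge1$, $e_u(i)<L$ and $r_c(i)\le4e_{u-1}(i)$.

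Group the pairs of level $u$ by class and nearest center. There are at most $Ck_u$ groups. Let $w_\Gamma$ be the contribution of group $\Gamma$ to $S$. If $(i,c)$ and $(j,c)$ share a group and $e_u(j)\le e_u(i)$, then $d_{ij}\le2e_u(i)<r_c(i)/2$. Hence

$$\begin{aligned}T\,\Phi_{k_{u-1}}&\ge\frac1{n^2}\sum_je_{u-1}(j)\sum_{i,c}\eta_c(j)\eta_c(i)(r_c(i)-d_{ij})_+\\&\ge\sum_\Gamma\ \sum_{\substack{(i,c),(j,c)\in\Gamma\\e_u(j)\le e_u(i)}}\frac{\eta_c(j)r_c(j)}{4n}\cdot\frac{\eta_c(i)r_c(i)}{2n}\ \ge\ \frac1{16}\sum_\Gamma w_\Gamma^2.\end{aligned}$$

By Cauchy–Schwarz, level $u$ contributes at most $4\sqrt{Ck_uT\Phi_{k_{u-1}}}$ to $S$. Writing $\Sigma$ for the sum in (3),

$$V(b)=S-bT\le4\Phi_{k_J}+4\Sigma\sqrt{CT}-bT\le4\Phi_{k_J}+\frac{4C\Sigma^2}b.$$

For (4), take $k_u=2^{u-1}$ and $J=1+\lfloor\log_2(b/C)\rfloor$. Then $\Phi_{k_J}\le2\Psi(b)$ and $k_u\Phi_{k_{u-1}}\le2b\Psi(b)/C$. So $V(b)\le(8+8J^2)\Psi(b)\le16J^2\Psi(b)$.

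**Lower bound.** Let $1\le k\le b/C$. Give each of $C-1$ classes the constant probability $\alpha=k/(2b)$, and give the remaining mass to the last class. This $\eta$ belongs to $\mathcal H$ for every $\lambda^\eta$.

Fix a feasible $q$. Let $\rho_i$ be the smallest radius at which the closed ball around $i$ has $q$-mass at least $b/k$, truncated at $L$. Below this radius, the integrand of each of the $C-1$ classes is at least $1/2$. Therefore

$$F(\eta,q)\ge\frac{(C-1)\alpha}{2n}\sum_i\rho_i.$$

Scan the balls with $\rho_i<L$ in order of increasing radius, keeping each ball that is disjoint from those already kept. At most $k$ are kept. Every $i$ with $\rho_i<L$ lies within $2\rho_i$ of a kept center. Thus $\Phi_k\le\frac2n\sum_i\rho_i$, and

$$F(\eta,q)\ge\frac{(C-1)\alpha\,\Phi_k}4\ge\frac{Ck\,\Phi_k}{16b}.$$

For $k=0$, use $\alpha=1/(2b)$. The same integrands are then at least $1/2$ everywhere, so $F(\eta,q)\ge(C-1)L/(4b)\ge C\Phi_0/(8b)$. $\square$

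## F Proof for Theorem 3

As in the cell bound of Equilbey (2026), we compare each point with its nearest point in $\mathbf s$. Define

$$w_i=\mathbf 1[y_i\ne y_{\hat\imath}]\,(L-d_{i\hat\imath})_+\in[0,L].$$

These numbers depend neither on the loss nor on $\mathbf s'$. Every regular loss satisfying (6) obeys

$$l_i\le l_{\hat\imath}+\min\{L,d_{i\hat\imath}\}+w_i,\qquad w_i\le l_i+l_{\hat\imath}.\tag{13}$$

If the two labels agree, (13) follows from regularity. If they differ, the first inequality holds because $\min\{L,d_{i\hat\imath}\}+w_i=L$. The second holds because $L\le l_i+l(\mathbf x_i,y_{\hat\imath})\le l_i+l_{\hat\imath}+d_{i\hat\imath}$.

Let $\bar w=\frac1n\sum_iw_i$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$E\exp\Big(-\frac1L\sum_{i\in\mathbf s'}w_i\Big)\le\exp\Big(-\frac{m\bar w}{2L}\Big).$$

By Markov's inequality, with probability at least $1-\gamma$,

$$\bar w\le\frac2m\sum_{i\in\mathbf s'}w_i+\frac{2L\log(1/\gamma)}m.$$

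Averaging the first inequality of (13) over the pool and applying the second on $\mathbf s'$ proves the theorem. $\square$
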